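# Gap-Free Convex Surrogates and Subexponential Algorithms for Multi-Class Abstention with ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency bounds for learning with abstention control the target loss only up to a minimizability gap, which more data cannot reduce. We remove this term for ReLU networks under arbitrary distributions. From unlabeled inputs, we construct a linear space of scores over which a convex surrogate competes with the best network in abstention loss. For networks of width $k$ with $L$ hidden layers, on $d$ inputs of $B$ bits each, this yields an improper agnostic learner with excess loss $\epsilon$ and running time

$$\exp\Big(\widetilde O(Bd^{3/4})\,(2k+1)^{2L}\,\mathrm{poly}(k,L,1/\epsilon)\Big).$$

Nothing is assumed about margins, weights or labels. At constant depth, the width and the number of classes can be small powers of $d$ while the time remains $\exp(d^{1-\Omega(1)})$. The best earlier bound we know for such networks, even without abstention, is $\exp(O(d/\log\log d))$ on the Boolean cube. We also show that the logarithm of the dimension of any such approximating space must grow as $\min\{d,k^{2L}\}$.

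## 1 Introduction

A system that screens insurance claims or sorts medical images can often pass a case to a person, at a known price, instead of risking a mistake. A common design is a neural network with one score per class and one more for abstaining, trained with a surrogate loss. Its user cares about the combined cost of mistakes and abstentions. Can training guarantee a cost as low as that of the best network of a given size, on arbitrary data, and how much computation does this take?

We review the closest work here and give further credits in Appendix A. The abstention problem goes back to Chow (1970). Convex surrogates were studied by Bartlett and Wegkamp (2008), Cortes, DeSalvo and Mohri (2016), and Ramaswamy, Tewari and Agarwal (2018). For the score-based formulation of Mozannar and Sontag (2020), Mao, Mohri and Zhong (2023) proved $\mathcal H$-consistency bounds that apply to linear models and neural networks. Two obstacles separate those bounds from an answer to our question. They contain a *minimizability gap*, which need not be small. For networks, they also presuppose that a non-convex surrogate risk has been minimized.

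These obstacles reflect a computational difficulty. Under standard average-case assumptions, even halfspaces cannot be agnostically learned in polynomial time (Daniely, 2016). Subexponential distribution-free algorithms are recent. Alman, Patel and Servedio (2026) learn functions of a constant number of halfspaces in time $2^{\widetilde O(\sqrt d)}$ from noiseless labels. For arbitrary labels on the Boolean cube, the preprint *Halfspace Compositions* (2026) gives time $2^{O(d/\log\log d)}$ for decision trees with halfspace tests, a class that contains ReLU networks of moderate size.

We obtain a polynomial saving in the exponent for multilayer networks. Section 2 fixes the setting. Section 3 constructs a space of scores from the input distribution and proves a consistency bound with no minimizability gap. Section 4 turns this into a learning algorithm, and Section 5 gives a lower bound. Our contributions are:

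- An approximation theorem: under every input distribution, a single space of subexponential dimension approximates the decisions of all networks of a given size.
- A gap-free bound relating a convex surrogate on that space to the abstention loss of the best network.
- A distribution-free agnostic learner running in time $\exp(d^{1-\Omega(1)})$ for constant-depth networks of width $d^{\Omega(1)}$, and for constant-width networks of depth $\Omega(\log d)$.
- A proof that the approximation theorem must depend on the quantity $k^{2L}$.

## 2 Preliminary

The input space is $\mathcal X=\{x\in\mathbb Z^d:\|x\|_\infty\le 2^B\}$, with $B\ge1$. After rescaling, it covers all fixed-point inputs. The labels are $\mathcal Y=\{1,\dots,n\}$, with $n\ge2$. We write $\mathcal D$ for an arbitrary distribution on $\mathcal X\times\mathcal Y$ and $\nu$ for its marginal on $\mathcal X$.

**Score-based abstention.** A hypothesis assigns scores $h(x,a)$ to the actions $a\in\{1,\dots,n+1\}$, where $n+1$ means abstention. Its decision $\mathsf h(x)$ is an action of highest score, with ties broken in a fixed order. The costs are $c_a(x,y)=1_{a\ne y}$ for $a\le n$ and $c_{n+1}(x,y)=c\in[0,1]$. The abstention loss is

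$$\mathsf L_{\rm abs}(h,x,y)=c_{\mathsf h(x)}(x,y).$$

Our proofs use only that all costs lie in $[0,1]$ and are observed in training. They therefore also cover ordinary classification and deferral to experts. For a loss $\mathsf L$, we write $\mathcal E_{\mathsf L}(h)$ for its expectation and $\mathcal E^*_{\mathsf L}(\mathcal H)$ for the infimum over $\mathcal H$.

**Hypothesis set.** Let $\mathcal H$ be the set of ReLU networks with $L\ge0$ hidden layers of width at most $k$ and with $n+1\le k$ outputs. Weights and biases are arbitrary real numbers. The case $L=0$ is that of linear scores.

**$\mathcal H$-consistency bounds and minimizability gaps.** The bounds of Mao, Mohri and Zhong (2023) have the form

$$\mathcal E_{\mathsf L_{\rm abs}}(h)-\mathcal E^*_{\mathsf L_{\rm abs}}(\mathcal H)+\mathcal M_{\mathsf L_{\rm abs}}(\mathcal H)\le\Gamma\big(\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H)+\mathcal M_{\mathsf L}(\mathcal H)\big).$$

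The gap $\mathcal M_{\mathsf L}(\mathcal H)$ is the amount by which the best risk in $\mathcal H$ exceeds the risk obtained by choosing a hypothesis separately at each input. It stays in the bound even when the surrogate is minimized exactly.

**Complexity parameter.** Throughout, $K$ denotes a quantity of the form

$$K=B\,d^{3/4}\,(2k+1)^{2L}\left(\frac{k(L+1)\log(3dB)}{\epsilon}\right)^{O(1)},$$

with an absolute constant in the exponent. Running times count operations on real numbers, including elementary functions, eigendecompositions, and uniform and Gaussian sampling.

## 3 Distribution-adapted score-based formulation

### 3.1 Surrogate loss

For a linear space $V$ of functions on $\mathcal X$, let $\mathcal F_V$ consist of the score functions with

$$f(\cdot,a)\in V\quad(a\le n),\qquad f(\cdot,n+1)=1-\sum_{a\le n}f(\cdot,a).$$

We use a cost-weighted form of the constrained hinge loss of Lee, Lin and Wahba (2004):

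$$\mathsf L(f,x,y)=\sum_{a=1}^{n+1}c_a(x,y)\,[f(x,a)]_+ .$$

This loss is convex in $f$. We decode $f$ by choosing action $a$ with probability proportional to $[f(x,a)]_+$, and write $\mathsf L_{\rm abs}(f,x,y)$ for the expected cost. The scores sum to one, so the normalizing constant is at least one. Hence

$$\mathsf L_{\rm abs}(f,x,y)\le \mathsf L(f,x,y).\tag{1}$$

### 3.2 Approximation guarantees

Our main result supplies the space $V$.

**Theorem 1 (Approximation of networks under any distribution).** *Let $\epsilon,\delta\in(0,1)$. There is a randomized algorithm that receives a distribution $\nu$ on $\mathcal X$ as a weighted list of points, runs in time $e^K\,\mathrm{poly}(|\mathrm{supp}\,\nu|)\log(2/\delta)$, and returns at most $e^K\log(2/\delta)$ functions. With probability at least $1-\delta$, their span $V$ has the following property. For every $h\in\mathcal H$ there are $f_1,\dots,f_n\in V$ such that*

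$$\mathbb E_{x\sim\nu}\sum_{a=1}^n\big|f_a(x)-1_{\mathsf h(x)=a}\big|\le\epsilon .\tag{2}$$

The proof is in Appendix B. Each returned function is a low-degree monomial restricted to a subset of the inputs, called a cell. Polynomials suffice in a cell if little mass lies near the decision boundary, with distances measured relative to the spread of that cell. We find such cells in three steps.

1. We split cells until quadratic forms are well concentrated. Each split lowers a log-determinant, which is bounded below because the inputs are integers.
2. If much mass lies near the boundary, the law of the first-layer pre-activations changes sharply under some small translation. We show that the direction of this translation can be computed from a very noisy copy of the first-layer weights. The copy can be so noisy that a random matrix serves with probability $\exp(-\widetilde O(d^{3/4}))$, for fixed $k,L,\epsilon$.
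3. We cut along these directions and repeat. A network can have exponentially many boundary pieces, and which pieces matter depends on the input. An accuracy guarantee for single halfspaces would therefore have to be exponentially precise. We instead treat all pieces together, and prove an exponential tail bound on the number of rounds during which any one piece can cause trouble.

### 3.3 Gap-free consistency bounds

**Theorem 2 (Consistency bound without minimizability gaps).** *Suppose that $V$ has property (2). For every distribution $\mathcal D$ with marginal $\nu$ and every $f\in\mathcal F_V$,*

$$\mathcal E_{\mathsf L_{\rm abs}}(f)-\mathcal E^*_{\mathsf L_{\rm abs}}(\mathcal H)\le \mathcal E_{\mathsf L}(f)-\mathcal E^*_{\mathsf L}(\mathcal F_V)+2\epsilon .$$

See Appendix C.1 for the proof. The left side compares $f$ with the best network. The right side is the optimization error of a convex problem, plus a tolerance chosen by the learner. The same space serves every labeling of the inputs and every abstention cost.

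## 4 Finite sample guarantees

**Theorem 3 (Distribution-free agnostic learning with abstention).** *There is an algorithm that, for every $\mathcal D$, uses $e^K\,\mathrm{polylog}(2/\delta)$ examples and time and returns a deterministic predictor $\widehat h$ such that, with probability at least $1-\delta$,*

$$\mathcal E_{\mathsf L_{\rm abs}}(\widehat h)\le\mathcal E^*_{\mathsf L_{\rm abs}}(\mathcal H)+\epsilon .$$

*The predictor can be evaluated in time $e^K$.*

The proof is in Appendix C.2. The predictor need not be a network. As a consequence, there is an absolute constant $a_0>0$ such that the time is $\exp(O(d^{4/5}))$, at constant confidence, whenever $B$, $1/\epsilon$ and $k^{L+1}$ are at most $d^{a_0}$.

## 5 Necessity of the dependence on network size

**Theorem 4 (Dimension lower bound).** *Let $\nu$ be uniform on $\{0,1\}^d$, let $L\ge1$, and put $q=\lfloor\min\{d/2,\ k^{2L}/64\}\rfloor$. Every space $V$ with property (2) for $\epsilon=1/16$ satisfies*

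$$64(\dim V+1)^4\ge\binom dq\ge2^q .$$

See Appendix C.3. Thus dimension $\exp(d^{1-\Omega(1)})$ suffices when $k^L$ is a small power of $d$, and dimension $2^{\Omega(d)}$ is necessary once $k^L\ge\sqrt d$.

## 6 Conclusion

A convex surrogate can compete with the best small ReLU network in abstention loss, under every distribution on inputs of bounded precision, once its scores are adapted to the unlabeled data. The result concerns computational complexity, and the algorithm is not practical. We do not claim that the exponent $3/4$ or the polynomial factors are optimal.

## Appendix A. Related work

Realizable $\mathcal H$-consistency (Mozannar et al., 2023; Mao, Mohri and Zhong, 2023, 2024) avoids minimizability gaps when some hypothesis has zero target loss. We allow the best loss to be arbitrary.

Faster algorithms for networks are known under norm constraints with Lipschitz losses (Goel et al., 2017), and under Gaussian or log-concave inputs (Chen, Klivans and Meka, 2021; Diakonikolas, Kane and Ma, 2026). Chandrasekaran et al. (2024) compete with classifiers whose inputs are randomly perturbed. *Halfspace Compositions* (2026) needs none of these assumptions and handles larger networks and smaller $\epsilon$ than we do, with a nearly linear exponent.

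Several ingredients of our proof have precedents.

- Learning through $L_1$ approximation is due to Kalai et al. (2008). Diakonikolas, Kane and Ren (2025) combine it with partitions of the data for disjunctions.
- Guessing a Gaussian vector that is weakly correlated with the unknown weights is central to Alman, Patel and Servedio (2026).
- Our potential is related to the volume argument of Dunagan and Vempala (2004) and the decompositions of Eldan (2020).
- The Stein-type vector estimated in Lemma 6 is the one used by Blanchard et al. (2006) to find non-Gaussian directions.
- We also use maximum-volume bases (Awerbuch and Kleinberg, 2004), random features (Rahimi and Recht, 2008), and the oscillation counts and sawtooth networks of Telgarsky (2016).

## Appendix B. Proof of the approximation theorem (Theorem 1)

### B.1 Notation

Assume $\epsilon\le1/4$. It suffices to prove (2) with $O(\epsilon)$ in place of $\epsilon$. Append a coordinate equal to $1$ to every input, and continue to call the dimension $d$. Discard the points of mass below $\epsilon/|\mathcal X|$ and renormalize. All our functions vanish on these points, at a total cost of at most $\epsilon$.

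The *tests* of a network are its hidden pre-activations, listed layer by layer, followed by the differences of pairs of scores. There are $s\le k(L+k)$ tests. Their sign pattern $\pi(x)\in\{-,0,+\}^s$ determines $\mathsf h(x)$.

Once the signs of all earlier tests are prescribed, a test is an affine function of the first-layer pre-activations. Let $\mathcal L$ be the set of at most $3^s$ forms arising this way. The forms selected by $\pi(x)$ are called *critical at $x$*.

The level sets of $\pi$ are convex. On a line, each hidden layer divides an existing interval into at most $2k+1$ intervals, counting single points, and the output tests divide it into at most $k^2$. So every line splits into at most

$$S=k^2(2k+1)^L$$

intervals on which $\pi$ is constant.

We use one result from real algebraic geometry.

**Fact (Renegar, 1992).** *A list of $N$ real polynomials of degree at most $D\ge2$ in $p$ variables has $(ND)^{O(p)}$ realizable sign vectors. They can be listed in $(ND)^{O(p)}$ operations.*

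Fix a large absolute constant $C_0$, then a small absolute constant $c_0$, and set

$$\lambda=d^{1/4},\qquad R=d/\epsilon,\qquad R_1=4\lambda\log(e|\mathcal X|/\epsilon),\qquad \lambda'=C_0\lambda\log^2R_1,$$

$$\alpha=\frac1{300k},\qquad \eta=\frac{\epsilon^2}{k^4S},\qquad \sigma=\frac{\eta\epsilon}{k^3},\qquad \beta=2\pi\sqrt k,\qquad \theta=\frac{c_0\alpha^2\epsilon\lambda}{\lambda'd^{3/4}},\qquad \tau=\frac{\theta}{\beta^2}.$$

The notation $\widetilde O$ hides powers of $\log(dBS/\epsilon)$. The norm $|\cdot|$ is Euclidean, also for matrices and tensors.

### B.2 Stable cells

A *cell* is a nonempty set $C\subseteq\mathrm{supp}\,\nu$. A subscript $C$ denotes conditioning on it. Fix linear coordinates $\tilde x\in\mathbb R^r$ on its span such that $\mathbb E_C[\tilde x\tilde x^\top]=I$. The constant coordinate gives a unit vector $\mathbf e$ with $\langle\mathbf e,\tilde x\rangle=1$ on $C$. Put $\chi(x)=1_{|\tilde x|^2\le R}$. Markov's inequality gives $\mathbb E_C\chi\ge1-\epsilon$.

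The cell is *stable* if, for all symmetric $A$ and all integers $j\ge2$,

$$\mathrm{Var}_C(\tilde x^\top A\tilde x)\le\lambda'|A|^2,\tag{3}$$

$$\mathbb E_C\big[\chi(x)\chi(x')\,|\langle\tilde x,\tilde x'\rangle|^j\big]\le C_0\,j!\,R\,(\lambda'R)^{(j-2)/2},\tag{4}$$

where $x,x'$ are independent.

A *state* is a cell together with a basis $b_1,\dots,b_d$ of $\mathbb R^d$ consisting of integer vectors. With $\gamma=1/(2dR_1(R_1+1))$, define

$$Q_C=\mathbb E_C[xx^\top]+\gamma\sum_i b_ib_i^\top,\qquad \Phi=\log\det Q_C.$$

Integrality gives $\Phi\ge d\log\gamma$. The initial state is the full support with the standard basis, and it has $\Phi\le d\log(4^B+1)$. By concavity, partitioning a cell while keeping its basis does not increase the mean of $\Phi$.

**Lemma 5 (Stabilization).** *In polynomial time, a state can be partitioned into states with stable cells, of relative masses $q_i$ and potentials $\Phi_i$, such that*

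$$\sum_iq_i\log\frac1{q_i}\le\frac1\lambda\Big(\Phi-\sum_iq_i\Phi_i\Big).$$

*Proof.* Write $\bar x=Q_C^{-1/2}x$. For $E\subseteq C$, put

$$M_E=Q_C^{-1/2}Q_EQ_C^{-1/2},\qquad D_E=\mathrm{Tr}\,M_E-d-\log\det M_E\ge0.$$

Apply the following moves recursively for as long as possible.

- *Swap.* Replace some $b_i$ by a point of $C$, provided the result is a basis and $\det Q_C$ is multiplied by at most $1-\gamma$.
- *Split.* Let $A_*$ maximize $\mathrm{Var}_C(\bar x^\top A\bar x)$ over symmetric $A$ with $|A|=1$. Consider the sets $E=\{\bar x^\top A\bar x\ge t\}$, where $A$ is $\pm A_*$ or $\bar x_0\bar x_0^\top$ with $x_0\in C$. If one has relative mass $q\in(0,1)$ and $D_E\ge\lambda\log(e/q)$, split $C$ into $E$ and $C\setminus E$.

There are fewer than $|C|$ splits. The range of $\Phi$ bounds the number of swaps per cell by a polynomial, and finding $A_*$ is an eigenvector computation.

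A split lowers the mean potential by $qD_E+(1-q)D_{C\setminus E}\ge\lambda q\log(e/q)$. This is at least $\lambda$ times the entropy of the split. The chain rule gives the stated inequality. It remains to show that a final cell is stable.

*Tails.* In a final cell, every nonempty candidate set has $D_E\le\lambda\log(e/q)$. We apply the inequalities

$$u-1-\log u\ge \frac u2-1,\qquad u-1-\log u\ge\frac{(u-1)^2}{2\max(1,u)}$$

to the eigenvalues of $M_E\preceq I/q$. They give

$$\|M_E\|_{\rm op}\le4\lambda\log(e/q),\qquad |M_E-I|^2\le\frac{2\lambda}q\log(e/q).$$

For $u=\bar x_0/|\bar x_0|$ and $E=\{\langle u,\bar x\rangle^2\ge t\}$, we have $t\le u^\top M_Eu$. Therefore

$$\mathbb P_C\big(\langle u,\bar x\rangle^2\ge t\big)\le e^{1-t/(4\lambda)}.\tag{5}$$

Taking $t=|\bar x_0|^2$ and using the lower bound on the mass of $x_0$ gives $|\bar x_0|^2\le R_1$.

Let $\phi$ be $\bar x^\top A_*\bar x$ minus its mean. For $E=\{\pm\phi\ge t\}$ with $t>0$, we have $t\le|M_E-I|$. Hence

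$$q\le R_1^{-2}+2\lambda(1+2\log R_1)/t^2 .$$

Since $|\phi|\le2R_1$, integration gives $\mathbb E_C\phi^2=O(\lambda\log^2R_1)$.

*Comparison of coordinates.* Put $\bar b_i=\sqrt\gamma\,Q_C^{-1/2}b_i$ and $\Sigma=\mathbb E_C[\bar x\bar x^\top]$. Then $I=\Sigma+\sum_i\bar b_i\bar b_i^\top$. Let $\mathcal I$ be the set of indices $i$ for which some $x\in C$ has a nonzero coefficient on $b_i$. Swapping that $x$ for $b_i$ preserves the basis property, and multiplies the determinant by

$$(1-|\bar b_i|^2)(1+\gamma|\bar x|^2)+\gamma\langle\bar b_i,\bar x\rangle^2\le1-|\bar b_i|^2+\gamma R_1 .$$

No swap is available, so $|\bar b_i|^2\le1/(2dR_1)$ for $i\in\mathcal I$.

The matrix $P=\Sigma+\sum_{i\in\mathcal I}\bar b_i\bar b_i^\top$ has rank at most $|\mathcal I|$, and $I-P$ has rank at most $d-|\mathcal I|$. So $P$ is an orthogonal projection, and

$$\big(1-1/(2R_1)\big)P\preceq\Sigma\preceq P.$$

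Up to a rotation, $\tilde x=\Sigma^{-1/2}\bar x$ on the range of $P$. This changes the variance bound by a factor of at most $4$, which proves (3). It also changes each inner product by at most $1$.

*Overlaps.* Fix $x_0$ with $\chi(x_0)=1$, and put $Z=\langle\tilde x_0,\tilde x\rangle$. Then $\mathbb E_CZ^2\le R$, and (5) gives $\mathbb P_C(|Z|\ge1+t)\le e^{1-t^2/(4\lambda R)}$. Choose $t_0=O(\sqrt{\lambda R\log d})$ with $\mathbb P_C(|Z|>t_0)\le d^{-2}$. By Cauchy–Schwarz,

$$\mathbb E_C|Z|^j\le R\,t_0^{\,j-2}+d^{-1}\big(O(j\lambda R)\big)^{j/2}.$$

Since $\lambda\le d$, this implies (4). ∎

### B.3 Recovering directions from random matrices

A *probe* is a real trigonometric polynomial $F(z)=\sum_\omega c_\omega e^{i\langle\omega,z\rangle}$ on $\mathbb R^\kappa$, where $\kappa\le k$, with $|F|\le1$ and all frequencies in $[-2\pi,2\pi]^\kappa$. Bernstein's inequality gives $|\nabla^jF|\le\beta^j$.

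Let $M$ be the least odd integer above $2(\sqrt R+2)/\sigma$. Define the Fejér kernel

$$\psi(u)=\Big(\frac{\sin\pi u}{M\sin(\pi u/M)}\Big)^2,\qquad \Psi(z)=\prod_i\psi(z_i).$$

The function $\psi$ has period $M$ and frequencies below $2\pi$. Its integer translates over one period sum to $1$, and its integral over one period is $1$. Also, $\psi(u)\le1/(4u^2)$ for $|u|\le M/2$.

Let $\mathcal A_\kappa$ consist of all sets

$$A=\{p\in\mathbb Z^\kappa\cap[-M/2,M/2]^\kappa:\ \pi'(p+v)\ne\pi'(p-v)\},$$

where $v\in\mathbb R^\kappa$ and $\pi'$ is the pattern of any network with our architecture and $\kappa$ inputs. Such a set is determined by the signs of at most $2\cdot3^sM^\kappa$ polynomials of degree at most $L+2$ in $O(k^2(L+1))$ parameters. By the Fact, we can list the following family $\mathcal P$ of probes in time $\exp(\widetilde O(\mathrm{poly}(k,L)))$:

$$F_A(z)=\sum_{p\in A}\Psi(z-p)\quad(A\in\mathcal A_\kappa,\ 1\le\kappa\le k),\qquad F_*(z)=\frac{8\sin z-\sin2z}9 .$$

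A *draw* in a stable cell consists of three independent choices: a uniform $F\in\mathcal P$, a $\kappa\times r$ matrix $\widetilde W$ with independent $N(0,\tau)$ entries, and a uniform $\widehat g\in[-2\pi,2\pi]^\kappa$. Its output is

$$\widehat w=\widetilde W^\top\widehat g-\mathbb E_C\big[\chi\,\widehat F\,\tilde x\big],\qquad\text{where}\quad \widehat F(x)=\sum_\omega c_\omega\, e^{\,i\langle\omega,\widetilde W\tilde x\rangle+\tau|\omega|^2|\tilde x|^2/2}.$$

**Lemma 6 (Recovery).** *Fix a stable cell, a probe $F\in\mathcal P$ and a $\kappa\times r$ matrix $W$. Let $g=\mathbb E_C[\chi\nabla F(W\tilde x)]$. Suppose that $\mu\ge1/\lambda$ satisfies $\mathbb E_C|\nabla^jF(W\tilde x)|^2\le\mu\beta^{2j}$ for $j=2,3,4$. Then, with probability at least*

$$\exp\big(-|W|^2/\tau-\log|\mathcal P|-O(k\log(dk(2+|W|)))\big),$$

*a draw satisfies*

$$|\widehat w-W^\top g|\le\big(\mathbb E_CF(W\tilde x)^2\big)^{1/2}+2\alpha\sqrt\mu .$$

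*Proof.* Condition on drawing $F$. First suppose that $\widetilde W=W+\sqrt\tau\,G$, with $G$ standard Gaussian. Expand $\mathbb E_C[\chi\widehat F\tilde x]=\sum_{j\ge0}u_j$ by Hermite degree in $G$. The terms are orthogonal. The generating function of the Hermite polynomials gives

$$u_0=\mathbb E_C[\chi F(W\tilde x)\tilde x],\qquad u_1=\sqrt\tau\,\mathbb E_C\big[\chi\langle\nabla F(W\tilde x),G\tilde x\rangle\tilde x\big],$$

$$\mathbb E_G|u_j|^2=\frac{\tau^j}{j!}\,\Big|\mathbb E_C\big[\chi\,\nabla^jF(W\tilde x)\otimes\tilde x^{\otimes(j+1)}\big]\Big|^2 .$$

Isotropy gives $|u_0|^2\le\mathbb E_CF(W\tilde x)^2$. By duality, (3) gives, for every scalar function $\phi$,

$$\big|\mathbb E_C[\phi(\tilde x\tilde x^\top-I)]\big|^2\le\lambda'\,\mathbb E_C\phi^2.\tag{6}$$

Taking $\phi=\chi\,\partial_iF(W\tilde x)$ and summing over $i$ yields

$$\mathbb E_G|u_1-\sqrt\tau\,G^\top g|^2\le\theta\lambda'.$$

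Now let $\phi$ vanish wherever $\chi$ does, and let $j\ge2$. Apply (6) to $\phi$ times each entry of $\tilde x^{\otimes(j-1)}$. Bounding the contribution of $I$ by isotropy, we get

$$\big|\mathbb E_C[\phi\,\tilde x^{\otimes(j+1)}]\big|^2\le\big(2\lambda'R^{j-1}+2rR^{j-2}\big)\mathbb E_C\phi^2\le4\lambda'R^{j-1}\,\mathbb E_C\phi^2 .$$

We use this for $j=2,3$. For $j=4$, Cauchy–Schwarz and (4) give

$$\big|\mathbb E_C[\phi\,\tilde x^{\otimes5}]\big|^2=\mathbb E_C\big[\phi(x)\phi(x')\langle\tilde x,\tilde x'\rangle^5\big]\le O(\lambda'^2R^{5/2})\,\mathbb E_C\phi^2 .$$

For $j\ge5$, we expand the square in the same way and use $|\nabla^jF|\le\beta^j$ with (4). Altogether, the error $\Delta=\sum_{j\ge1}u_j-\sqrt\tau\,G^\top g$ satisfies

$$\mathbb E_G|\Delta|^2=O\Big(\theta\lambda'+\mu\big[\theta^2\lambda'R+\theta^3\lambda'R^2+\theta^4\lambda'^2R^{5/2}\big]+\sum_{j\ge5}(j+1)\theta^jR(\lambda'R)^{(j-1)/2}\Big).$$

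Substitute the parameters. The first term is at most $c_0\alpha^2/\lambda$. Each term in brackets is at most $c_0\alpha^2$. Since $\theta\sqrt{\lambda'R}\le1/2$, the series is $O(\theta^5\lambda'^2R^3)=O(c_0\alpha^2/\lambda)$. Thus $\mathbb E_G|\Delta|^2\le\alpha^2\mu/4$.

By Markov's inequality, the set of matrices $\widetilde W$ with $|\Delta|\le\alpha\sqrt\mu$ and $|G|\le2\sqrt{kd}$ has probability at least $1/2$ under $N(W,\tau I)$. The likelihood ratio with respect to $N(0,\tau I)$ has second moment $e^{|W|^2/\tau}$. By Cauchy–Schwarz, the same set has probability at least $\frac14e^{-|W|^2/\tau}$ in an actual draw. On this set,

$$\widehat w-W^\top g=\widetilde W^\top(\widehat g-g)-u_0-\Delta.$$

It remains to require $|\widehat g-g|\le\alpha\lambda^{-1/2}/(|W|+2\sqrt{kd})$. This accounts for the last term in the probability bound. ∎

### B.4 Polynomial approximation within a cell

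From now on, fix $h\in\mathcal H$. On a stable cell, its first-layer pre-activations are an affine function of their centered and whitened version $z=U\tilde x\in\mathbb R^\kappa$. Here $\kappa\le k$, and the rows of $U$ are orthonormal and orthogonal to $\mathbf e$. We use this affine function to regard $\pi$, $\mathsf h$ and the forms in $\mathcal L$ as defined on all of $\mathbb R^\kappa$. Then $\mathrm{Var}_C(\ell)=|\nabla\ell|^2$. If $\kappa=0$, the network is constant on the cell and the claims below are immediate.

Consider the compact set of vectors

$$g(A,b)=\sigma^{-1}\,\mathbb E_C\big[\chi\,\nabla F_A((z+b)/\sigma)\big],\qquad A\in\mathcal A_\kappa,\quad |b|\le1 .$$

Choose $j\ge0$ and $g_1,\dots,g_j$ from this set to maximize their $j$-dimensional volume divided by $(16k)^j$. Let $\mathcal N$ be their span. Comparing with the addition or deletion of one vector shows the following.

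- **(a)** Every $g(A,b)$ is within distance $16k$ of $\mathcal N$.
- **(b)** Every vector of norm at most $1$ in $\mathcal N$ is a combination of the $g_i$ with coefficients of absolute value at most $1/(16k)$.

Call a form $\ell\in\mathcal L$ *pending* in $C$ if

$$\nabla\ell\ne0,\qquad |\mathbb E_C\ell|\le(1+\sqrt R)\,|\nabla\ell|,\qquad \mathrm{dist}\big(\nabla\ell/|\nabla\ell|,\ \mathcal N\big)\le\tfrac18 .$$

**Lemma 7 (Only pending forms obstruct approximation).** *For each stable cell there are polynomials $P_1,\dots,P_n$ in $x$, of degree $O(\sqrt{kR}/\sigma)$, such that $\chi\sum_a|P_a|\le2$ on $C$ and*

$$\mathbb E_C\sum_a|\chi P_a-1_{\mathsf h=a}|\le O(\epsilon)+3\,\mathbb P_C(\text{some form critical at }x\text{ is pending}).$$

*Proof.* For $\Omega\subseteq\mathbb R^\kappa$, put

$$\bar F_\Omega(z)=\int_{[-M/2,M/2]^\kappa}1_\Omega(\sigma p)\,\Psi(z/\sigma-p)\,dp .$$

Let $\rho=\eta/(\sigma\sqrt k)$. For $|z|\le\sqrt R+1$, the tail bound on $\psi$ gives

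$$0\le\bar F_\Omega(z)-\int_{\|\xi\|_\infty\le\rho}1_\Omega(z+\sigma\xi)\,\Psi(\xi)\,d\xi\le\epsilon/k .\tag{7}$$

The last integral has total weight at least $1-\epsilon/k$, and it involves only points within distance $\eta$ of $z$.

Call $x$ *near* if $\chi(x)=1$ and the zero set of some nonconstant critical form is within distance $\eta$ of $z$. Let $\ell$ be the first such form. Since $|z|\le\sqrt R$, it satisfies the first two conditions for being pending.

Suppose that $\ell$ is not pending. Then some vector $v$ in a fixed orthonormal basis of $\mathcal N^\perp$ has $|\langle\nabla\ell,v\rangle|>|\nabla\ell|/(8\sqrt k)$. Let $E_v$ be the set of near points for which this holds. We show that $\mathbb P_C(E_v)=O(\epsilon/k)$.

Put $\eta'=16\sqrt k\,\eta$ and $\Omega=\{z:\pi(z+\eta'v)\ne\pi(z-\eta'v)\}$. We claim that if $x\in E_v$, then every $z'$ within distance $\eta$ of $z$ lies in $\Omega$. By the choice of $\ell$, all earlier tests have the same signs at $z'$ as at $z$. If the patterns at $z'\pm\eta'v$ agreed, convexity would make the pattern constant on the segment between them. The form $\ell$ would then be critical, with constant sign, throughout the segment. This is impossible because

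$$|\ell(z')|\le2\eta|\nabla\ell|<\eta'|\langle\nabla\ell,v\rangle| .$$

Define $\phi(t)=\mathbb E_C[\chi\bar F_\Omega(z+tv)]$. The claim and (7) give $\phi(0)\ge\mathbb P_C(E_v)/2$.

Every line parallel to $v$ meets $\Omega$ in a set of length at most $2\eta'S$. By (7), the average of $\phi$ over $[0,\epsilon/k^2]$ is therefore at most

$$2\eta'Sk^2/\epsilon+\epsilon/k=O(\epsilon/k).$$

Split the integral defining $\bar F_\Omega$ into unit cubes. This expresses $\bar F_\Omega(z)$ as the average of $F_{A_u}(z/\sigma-u)$ over $u\in[-1/2,1/2]^\kappa$, where $A_u$ is the set of grid points $p$ with $\sigma(p+u)\in\Omega$. Each $A_u$ belongs to $\mathcal A_\kappa$. For $0\le t\le\epsilon/k^2$, the derivative $\phi'(t)$ is thus an average of the numbers $\langle g(A_u,tv-\sigma u),v\rangle$. Since $v\perp\mathcal N$, property (a) gives $|\phi'(t)|\le16k$. Hence $\phi(0)=O(\epsilon/k)$, as required.

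Summing over $v$, the near points with no pending critical form have mass $O(\epsilon)$.

If $\chi(x)=1$ and $x$ is not near, then $\mathsf h$ is constant within distance $\eta$ of $z$. By (7), each $\bar F_{\{\mathsf h=a\}}(z)$ is then within $\epsilon/k$ of $1_{\mathsf h=a}$. These smoothed indicators are nonnegative, sum to at most $1$, and are probes as functions of $z/\sigma$. Let $P_a$ be the Taylor polynomial of $\bar F_{\{\mathsf h=a\}}$ of degree $D-1$, where $D=\lceil2e\beta\sqrt R/\sigma\rceil$. On $|z|\le\sqrt R$, its error is at most

$$(\beta\sqrt R/\sigma)^D/D!\le2^{-D}\le\epsilon/k.$$

Together with $\mathbb E_C\chi\ge1-\epsilon$, this proves the lemma. ∎

### B.5 Refining all pending forms

A *round* in a stable cell makes $k+1$ independent draws. It computes an orthonormal basis $u_1,u_2,\dots$ of the space $Y$ spanned by $\mathbf e$ and their outputs. It then partitions the cell according to the integers $\lfloor4\sqrt{k+2}\,\langle u_i,\tilde x\rangle\rfloor$. Each integer has second moment $O(k)$, so the partition has entropy $O(k\log k)$.

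The round *refines* a nonconstant form $\ell$ if $U^\top\nabla\ell/|\nabla\ell|$ is within distance $1/4$ of $Y$. In that case, projection onto $Y$ and rounding each contribute a relative $L_2$ error of at most $1/4$. So the mean variance of $\ell$ within the parts is at most $\mathrm{Var}_C(\ell)/4$.

For a form that is not identically zero on $C$, write

$$\|\ell\|_C=(\mathbb E_C\ell^2)^{1/2},\qquad m_C(\ell)=\mathbb P_C\big(|\ell|\ge\alpha\|\ell\|_C\big).$$

Let $I=\lceil\log_2\lambda\rceil$, and put $p_i=2^i/(2^{I+1}-1)$ for $0\le i\le I$. These probabilities satisfy $2^i/(4\lambda)\le p_i\le2^i/\lambda$ and $p_I\ge1/2$.

**Lemma 8 (Successful rounds).** *For each stable cell there are events $\mathcal G_0,\dots,\mathcal G_I$ for the draws such that*

$$\sum_ip_i\log\frac1{\mathbb P(\mathcal G_i)}\le\widetilde O\Big(\frac{k^2}{\lambda\sigma^2\tau}+\mathrm{poly}(k,L)\Big).\tag{8}$$

*If we choose $i$ with probability $p_i$ and condition the draws on $\mathcal G_i$, then every pending form satisfies*

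$$\mathbb P(\text{the round refines }\ell)\cdot m_C(\ell)\ge\frac{\alpha^2}{8\lambda'} .\tag{9}$$

*Proof.* *Level $0$.* For each selected vector $g_j=g(A,b)$, apply Lemma 6 with $F=F_A$, $W=(U+b\mathbf e^\top)/\sigma$ and $\mu=1$. A successful draw is within distance $2$ of $U^\top g_j+\langle b,g_j\rangle\mathbf e$. Let $\mathcal G_0$ be the event that a separate, designated draw succeeds for each $g_j$. On this event, property (b) puts $U^\top v$ within distance $1/8$ of $Y$ for every $v$ in the unit ball of $\mathcal N$. Hence every pending form is refined. Since $|W|^2\le2k/\sigma^2$,

$$\log(1/\mathbb P(\mathcal G_0))\le\widetilde O\big(k^2/(\sigma^2\tau)+\mathrm{poly}(k,L)\big).$$

*Levels $i\ge1$.* Put $m=2^{-i}$ and consider the forms with $m_C(\ell)\le\alpha^2m$. Write each as $\ell/\|\ell\|_C=\langle w,\tilde x\rangle$, with $|w|=1$. These vectors span at most $k+1$ dimensions. Choose a basis of maximum volume from among them. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis.

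For a basis vector $w$, apply Lemma 6 with $F=F_*$ and $W=\sqrt m\,w^\top$. The derivatives of $F_*$ of orders $j=0,2,3,4$ vanish at zero, so $|F_*^{(j)}(t)|\le2^{j+1}|t|$ for these orders. We may therefore take $\mu=2m$. Separating the points with $|\langle w,\tilde x\rangle|\ge\alpha$ gives

$$\mathbb E_CF_*(W\tilde x)^2\le5\alpha^2m,\qquad \mathbb E_C|\langle w,\tilde x\rangle|\le2\alpha .$$

Since $F_*'(t)\ge2/3-4|t|$, the scalar $g$ of Lemma 6 is at least $1/3$. A successful draw has $|\widehat w-g\sqrt m\,w|\le6\alpha\sqrt m$. Thus $w$ is within distance $18\alpha$ of $Y$.

Let $\mathcal G_i$ require such a success for every basis vector. Every $w$ under consideration is then within distance $18\alpha(k+1)\le1/8$ of $Y$. We also have $\mathbf e\in Y$ and $|\langle w,\mathbf e\rangle|\le2\alpha$. After centering and renormalizing, the distance is at most $1/4$. So $\mathcal G_i$ refines every form with $m_C(\ell)\le\alpha^22^{-i}$, and

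$$\log(1/\mathbb P(\mathcal G_i))\le\widetilde O\big(k2^{-i}/\tau+\mathrm{poly}(k,L)\big).$$

Summing with the weights $p_i\le2^i/\lambda$ proves (8).

*Proof of (9).* If $m_C(\ell)>\alpha^2/2$, level $0$ contributes at least $\alpha^2/(8\lambda)$. Otherwise, take the largest $i\le I$ with $m_C(\ell)\le\alpha^22^{-i}$. If $i<I$, level $i$ contributes at least the same amount. If $i=I$, use $\mathbb E_C\langle w,\tilde x\rangle^4\le1+\lambda'$, which follows from (3). Cauchy–Schwarz gives $1\le\alpha^2+\sqrt{m_C(\ell)(1+\lambda')}$. Hence $m_C(\ell)\ge1/(4\lambda')$, and $p_I\ge1/2$ finishes the proof. ∎

### B.6 Pending forms are rare

The *blind walk* starts at the initial state and alternates stabilization with rounds. After each partition, it moves to a part chosen with probability proportional to its mass. Let $C_0,\dots,C_{T-1}$ be its stable cells. This walk does not depend on $h$.

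The *guided walk* is the same, except that each round is conditioned as in Lemma 8. It is used only in the analysis. We generate its moves by drawing a hidden point $X\sim\nu$ and always entering the part that contains $X$. Given the history up to $C_t$, and also given the draws of that round, $X$ has law $\nu$ conditioned on $C_t$.

**Lemma 9 (Simultaneous control of the boundary pieces).** *For some $T=\widetilde O(k^2s^2\lambda/\epsilon)$ and an independent uniform time $J\in\{0,\dots,T-1\}$, the guided walk satisfies*

$$\mathbb P(\text{some form critical at }X\text{ is pending in }C_J)\le\epsilon .$$

*Proof.* Fix $\ell\in\mathcal L$ and put $v_t=\mathrm{Var}_{C_t}(\ell)$. Let $I_t$ indicate that $\ell$ is pending in $C_t$ and that round $t$ refines it. Then

$$Z_t=v_t\,4^{I_0+\dots+I_{t-1}}$$

is a nonnegative supermartingale. By the Markov and Chebyshev inequalities, the following hold outside an event of probability $2/T$:

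$$Z_{t'}\le T^3Z_t\quad\text{for all }t<t',\qquad |\ell(X)-\mathbb E_{C_t}\ell|\le T\sqrt{v_t}\quad\text{for all }t .$$

Call $t$ *marked* if $I_t=1$ and $|\ell(X)|\ge\alpha\|\ell\|_{C_t}$. Suppose there are $q+1$ marked times, the first being $t$ and the last $t'$. Outside the exceptional event,

$$\alpha\sqrt{v_t}\le|\ell(X)|\le(1+\sqrt R+T)\sqrt{v_{t'}}\le(1+\sqrt R+T)\,T^{3/2}\,2^{-q}\sqrt{v_t}.$$

Since $v_t>0$, we have $q=O(\log(TRk))$. The exceptional event adds at most $2$ to the expected number of marked times.

By (9), a time at which $\ell$ is pending is marked with conditional probability at least $\alpha^2/(8\lambda')$. So the number $N_\ell$ of times at which $\ell$ is pending satisfies

$$\mathbb EN_\ell\le T_0:=O\big(k^2\lambda'\log(TRk)\big).$$

The same argument bounds the expected number of remaining pending times after any history. Whether $\ell$ is pending is determined by the history. We can therefore apply Markov's inequality again after each block of $\lceil2T_0\rceil$ pending times, which gives

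$$\mathbb P\big(N_\ell\ge j\lceil2T_0\rceil\big)\le2^{-j}.$$

A union bound over the at most $3^s$ forms yields $\mathbb E\max_\ell N_\ell=O(sT_0)$. At most $s$ forms are critical at $X$. The probability in the lemma is thus $O(s^2T_0/T)$, and the stated choice of $T$ suffices. ∎

### B.7 Construction of the space

One *trial* runs the blind walk to a uniform time $J$. It returns all functions $1_{C_J}\chi\,x^{\mathbf a}$, where $x^{\mathbf a}$ is a monomial of at most the degree in Lemma 7. There are $\exp(\widetilde O(\sqrt{kR}/\sigma))\le e^K$ such functions. A trial takes time $e^K\,\mathrm{poly}(|\mathrm{supp}\,\nu|)$.

To compare the two walks, let the blind walk also choose a level in each round, and ignore it. Let $\Lambda$ be the likelihood ratio of the guided path up to time $J$ with respect to the blind path. On guided paths, $\Lambda$ is a product of factors $1/\mathbb P(\mathcal G_i)\ge1$.

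We bound $\mathbb E\log\Lambda$ by (8). We bound $\mathbb E\log(1/\nu(C_J))$ by summing the entropies of the partitions. The rounds contribute $O(Tk\log k)$. By Lemma 5, the contributions of the stabilizations telescope to at most $d\log((4^B+1)/\gamma)/\lambda$. Under the guided walk, therefore,

$$\mathbb E\log\frac\Lambda{\nu(C_J)}\le K_1:=\widetilde O\Big(\frac{dB}\lambda+\frac{Tk^2}{\lambda\sigma^2\tau}+T\,\mathrm{poly}(k,L)\Big).$$

Here $\sigma^{-2}=k^{14}S^2/\epsilon^6$ and $\tau^{-1}=\widetilde O(k^3d^{3/4}/\epsilon)$. So $K_1/\epsilon$ has the form required of $K$.

Call a path *good* if $\Lambda/\nu(C_J)\le e^{K_1/\epsilon}$. By Markov's inequality, a guided path is good with probability at least $1-\epsilon$. Using the polynomials of Lemma 7 for $C_J$, define

$$\zeta_a(x)=1_{\rm good}\,\frac{\Lambda}{\nu(C_J)}\,1_{C_J}(x)\,\chi(x)\,P_a(x).$$

This function lies in the span of the output of the trial, and it is bounded by $2e^{K_1/\epsilon}$.

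Given $X=x$, the guided path has density $1_{C_J}(x)/\nu(C_J)$ with respect to its unconditional law. Hence

$$\mathbb E_{\rm blind}\,\zeta_a(x)=\mathbb E_{\rm guided}\big[1_{\rm good}\,\chi(X)P_a(X)\,\big|\,X=x\big].$$

Jensen's inequality and Lemmas 7 and 9 now give

$$\mathbb E_{x\sim\nu}\sum_a\big|\mathbb E_{\rm blind}\,\zeta_a(x)-1_{\mathsf h(x)=a}\big|=O(\epsilon).$$

Let $f_a$ be the average of $\zeta_a$ over $\lceil(2k/\epsilon)^2e^{2K_1/\epsilon}\rceil$ independent trials. At every point, its standard deviation is at most $\epsilon/k$. The left side of (2) therefore has expectation $O(\epsilon)$. So, for each fixed $h$, one batch of trials succeeds with probability at least $1/2$.

Finally, apply the Fact to the at most $3^s|\mathcal X|$ values $\ell(x)$, viewed as polynomials in the network weights. It shows that $\mathcal H$ induces only $\exp(\mathrm{poly}(d,B,k,L))$ decision functions on $\mathcal X$. Let $V$ be the span of $\mathrm{poly}(d,B,k,L)+\lceil\log_2(1/\delta)\rceil$ independent batches. A union bound over the decision functions proves Theorem 1. ∎

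## Appendix C. Proofs of the learning guarantees and the lower bound

### C.1 Proof of the consistency bound (Theorem 2)

Given $h$, let $f^h\in\mathcal F_V$ have the functions in (2) as its first $n$ scores. The error of its last score is at most the sum of the other errors. The map $t\mapsto[t]_+$ is $1$-Lipschitz and the costs lie in $[0,1]$. Therefore

$$\mathsf L(f^h,x,y)\le\mathsf L_{\rm abs}(h,x,y)+2\sum_{a\le n}\big|f^h(x,a)-1_{\mathsf h(x)=a}\big|.\tag{10}$$

It follows that $\mathcal E^*_{\mathsf L}(\mathcal F_V)\le\mathcal E^*_{\mathsf L_{\rm abs}}(\mathcal H)+2\epsilon$. Combining this with (1) proves the theorem. ∎

### C.2 Proof of the finite sample guarantee (Theorem 3)

Store $m$ labeled examples and $m-1$ further unlabeled inputs. Given a query $x$, proceed as follows.

1. Apply Theorem 1, with $\delta=\epsilon$, to the empirical distribution of all $2m$ inputs, listed in sorted order. Let $N\le e^K$ bound the dimension of $V$.
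2. Minimize the average of $\mathsf L$ on the labeled examples to accuracy $\epsilon$. The minimization is over those $f\in\mathcal F_V$ whose first $n$ scores on the $2m$ inputs have total Euclidean norm at most $4m$. Projected subgradient descent does this in time $\mathrm{poly}(m,N,n,1/\epsilon)$.
3. Decode the minimizer $\widehat f$ at $x$.

For the analysis, give the unlabeled inputs and the query their labels. This produces $2m$ independent examples. Fix $h\in\mathcal H$. When (2) holds, $f^h$ is feasible in step 2, because the sum of the absolute values of the constrained scores is at most $2m(1+\epsilon)$. By (1) and (10), the expected training abstention loss of $\widehat f$ is at most $\mathcal E_{\mathsf L_{\rm abs}}(h)+O(\epsilon)$.

We next bound the difference between the two halves of the sample. For $t\in[0,1]$, the event $\mathsf L_{\rm abs}(f,x,y)>t$ is equivalent to

$$\sum_a\big(c_a(x,y)-t\big)[f(x,a)]_+>0.$$

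It is determined by the signs of at most $2^{n+2}$ affine functions of the $nN$ coefficients of $f$. On the sample, these events thus have at most $(m2^{n+4}+1)^{nN}$ patterns.

Condition on the unordered pairs formed by examples $i$ and $m+i$, and on the randomness in step 1. This fixes $V$, while the order within each pair remains independent and uniform. By the maximal inequality for finitely many Rademacher sums, followed by integration over $t$, the expected largest difference between the average losses of the two halves is

$$O\Big(\sqrt{nN(n+\log m)/m}\Big).$$

This is at most $\epsilon$ for some $m=\mathrm{poly}(n,N,1/\epsilon)$.

The procedure is symmetric in the last $m$ inputs. Its expected loss at the query therefore equals its expected average loss on those inputs, which is at most $\mathcal E^*_{\mathsf L_{\rm abs}}(\mathcal H)+O(\epsilon)$.

Fixing the stored data and all random coins gives a deterministic predictor. By Markov's inequality, its risk exceeds this bound by at most $\epsilon$ with probability $\Omega(\epsilon)$. Generate $O(\epsilon^{-1}\log(2/\delta))$ independent predictors, and select the best on $O(\epsilon^{-2}\log(2/(\epsilon\delta)))$ fresh examples. Hoeffding's inequality and a rescaling of $\epsilon$ complete the proof. ∎

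### C.3 Proof of the lower bound (Theorem 4)

Assume $q\ge1$, so that $k^L\ge8$. On $[0,1]$, the function $t\mapsto\mathrm{dist}(kt,2\mathbb Z)$ is a linear combination of $k$ ReLUs. Its $L$-fold composition is $\mathrm{dist}(k^Lt,2\mathbb Z)$.

Fix a set $A$ of $q$ coordinates, and apply this composition to

$$t=k^{-L}\Big(\sum_{i\in A}x_i-\lfloor(q-k^L)/2\rfloor\Big).$$

By Chebyshev's inequality, $t\notin[0,1]$ with probability at most $4q/k^{2L}\le1/16$. Thresholding at $1/2$ gives a network whose first class agrees with the parity of $A$, or with its complement, outside this event.

Let $V'$ be the span of $V$ and the constants, restricted to the cube, and let $N=\dim V'$. Property (2) implies that each character $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$ with $|A|=q$ is within $L_1$ distance $1/4$ of some $f_A\in V'$.

Choose an Auerbach basis $\phi_1,\dots,\phi_N$ of $V'$ for the $L_1$ norm. Each $\phi_i$ has norm $1$, and the coefficients of $f_A$ have absolute value at most $\|f_A\|_1\le2$. The set $E=\{\sum_i|\phi_i|\le4N\}$ has probability at least $3/4$. Hence $\mathbb E[\chi_Af_A1_E]\ge1/2$, and for each $A$ some $i$ satisfies

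$$\big|\mathbb E[\chi_A\phi_i1_E]\big|\ge\frac1{4N}.$$

On the other hand, $\mathbb E[\phi_i^21_E]\le4N$. By Parseval's identity, each $i$ can serve at most $64N^3$ sets $A$. Thus $\binom dq\le64N^4$. ∎
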